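# A SHORT CONSTRUCTION OF A PROXIMAL POINT ITERATION THAT CONVERGES ONLY WEAKLY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bauschke, Burke, Deutsch, Hundal, and Vanderwerff derived a weakly but not strongly convergent proximal point iteration from Hundal's alternating projections example. We give a short proof of their theorem that includes the construction of a suitable cone. The cone is defined by linear inequalities involving the functions $\sqrt{k}\,s^k$, and no projection onto it has to be computed.

## 1. INTRODUCTION

Let $X$ be a real Hilbert space, and let $\varphi: X\to\,]-\infty,+\infty]$ be proper, convex, and lower semicontinuous. From a point $y_0\in X$ and strictly positive parameters $(\gamma_n)_{n\in\mathbb N}$, Martinet's *Proximal Point Algorithm* [12] produces the sequence

$$(1.1)\qquad (\forall n\in\mathbb N)\quad y_{n+1}=\operatorname*{argmin}_{y\in X}\Big[\varphi(y)+\frac1{2\gamma_n}\|y-y_n\|^2\Big].$$

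When $\varphi$ attains its infimum and $\sum_n\gamma_n=+\infty$, this sequence tends weakly to a minimizer [7]. Güler [9], relying on Baillon's example for gradient flows [1], showed that norm convergence can fail. Bauschke, Burke, Deutsch, Hundal, and Vanderwerff [2] obtained another counterexample by recognizing Hundal's alternating projections between a hyperplane and a cone [10] as an instance of (1.1); see also [3]. Their reduction is short, and the difficulty lies in Hundal's example, which they quote.

Hundal's construction was simplified by Matoušková and Reich [13], by Kopecká [11], and recently by Bauschke and Tung [5], whose proof is the simplest earlier one that we know. In [5], the cone is generated by a curve with Gaussian inner products, lifted to a height that obeys several differential inequalities. A convexity argument shows that the iterates stay on generating rays, and the resulting implicit scalar recursion is then estimated. This describes the orbit exactly.

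*Our goal is to prove the theorem of [2], together with the existence of the hyperplane and the cone, without determining the orbit.*

We test the iterates against a fixed bounded sequence $(z_k)$. One inequality bounds what the inner product loses when the iteration advances by a step. A second bounds what it loses when $z_k$ is replaced by $z_{k+1}$. Changing the test vector at suitable times keeps the total loss below the initial value.

Several ingredients come from earlier work. The use of a cone that approaches a hyperplane along a weakly null family is Hundal's, and the separation of time scales by rapidly decreasing weights goes back to Baillon [1]. Inequalities comparing consecutive or distant test vectors serve in [4, Lemma 6.4] and [5, Proposition 4.1] to exclude nonzero fixed points; Claim 1 of Theorem 4.2 follows the first of these arguments. The passage from alternating projections to (1.1) is that of [2]. The contribution of this note is the cone (4.2) and the norm estimate in Theorem 4.2.

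Section 2 contains the elementary facts on alternating projections that we need, and Section 3 links projections to (1.1). The example is constructed in Section 4, and the main theorem follows in Section 5.

We write $\mathbb N=\{0,1,2,\dots\}$. For a nonempty closed convex set $C$, the nearest point map is $P_C$, and $\iota_C$ is the function equal to $0$ on $C$ and to $+\infty$ elsewhere. The words "increasing" and "decreasing" are meant in the wide sense.

## 2. CONVERGENCE THEORY FOR A HYPERPLANE AND A CONE

Recall that $P_C$ is nonexpansive and that $\langle w-P_Cw,\,c-P_Cw\rangle\le0$ for all $w\in X$ and $c\in C$ (see [8]). If $K$ is a closed convex cone and $v\in K$, the choice $c=P_Kw+v$ gives

$$(2.1)\qquad (\forall w\in X)(\forall v\in K)\quad \langle P_Kw,v\rangle\ge\langle w,v\rangle .$$

The next result is known: (i)–(iii) appear in the proof of [2, Theorem 5.1], and (iv) is a case of Bregman's theorem [6].

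**Proposition 2.1** (basic properties)**.** *Let $f\in X$ be a unit vector, let $H=\{f\}^\perp$, and let $K$ be a closed convex cone with $\sup\langle f,K\rangle=0$ and $H\cap K=\{0\}$. For $y_0\in K$, set $y_n=(P_KP_H)^ny_0$ and $\alpha_n=|\langle f,y_n\rangle|$. Then:*

(i) *$(\forall n\in\mathbb N)\ \ y_{n+1}=P_K(y_n+\alpha_nf)$.*

(ii) *$(\alpha_n)_{n\in\mathbb N}$ and $(\|y_n\|)_{n\in\mathbb N}$ are decreasing.*

(iii) *$\sum_{n\in\mathbb N}\alpha_n^2\le\|y_0\|^2$, and $(\forall n\in\mathbb N)\ \alpha_n\le\|y_0\|/\sqrt{n+1}$.*

(iv) *$(y_n)_{n\in\mathbb N}$ converges weakly to $0$.*

*Proof.* (i): Since $y_n\in K$, we have $\langle f,y_n\rangle=-\alpha_n$, so $P_Hy_n=y_n+\alpha_nf$.

(ii)&(iii): The number $\alpha_{n+1}$ is the distance from $y_{n+1}$ to $H$, and $y_{n+1}$ is the point of $K$ nearest to $P_Hy_n$. Hence
$$\alpha_{n+1}\le\|y_{n+1}-P_Hy_n\|\le\|y_n-P_Hy_n\|=\alpha_n.$$
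Because $P_K0=0$, we also have $\|y_{n+1}\|^2\le\|P_Hy_n\|^2=\|y_n\|^2-\alpha_n^2$. Summation gives $(n+1)\alpha_n^2\le\sum_{i=0}^n\alpha_i^2\le\|y_0\|^2$.

(iv): The sequence is bounded. Its weak cluster points lie in the weakly closed set $K$, and they lie in $H$ because $\alpha_n\to0$. So $0$ is the only one. $\square$

## 3. PROJECTION STEPS AS PROXIMAL STEPS

Let $f$ be a unit vector and $K$ a nonempty closed convex set. In [2], the iteration $y_{n+1}=P_K(y_n+\alpha_nf)$, with $y_0\in K$ and all $\alpha_n>0$, is called the *Support Point Algorithm* with respect to $f$ and $K$.

**Proposition 3.1** (see [2, Theorem 3.1])**.** *This iteration is (1.1) with $\varphi=-\langle f,\cdot\rangle+\iota_K$ and $\gamma_n=\alpha_n$.*

*Proof.* The functions
$$y\mapsto-\langle f,y\rangle+\frac1{2\alpha_n}\|y-y_n\|^2\qquad\text{and}\qquad y\mapsto\frac1{2\alpha_n}\|y-(y_n+\alpha_nf)\|^2$$
differ by a constant, so they have the same minimizer over $K$. $\square$

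## 4. CONSTRUCTION OF AN EXAMPLE OF HUNDAL'S TYPE

For $k\ge1$, define $z_k\in L^2[0,1]$ by $z_k(s)=\sqrt k\,s^k$. Then

$$(4.1)\qquad \langle z_j,z_k\rangle=\frac{\sqrt{jk}}{j+k+1}\in[0,1];\quad\text{in particular, } \|z_k\|\le1\ \text{ and }\ \|z_1\|^2=\tfrac13 .$$

**Lemma 4.1** (test vectors)**.** *The sequence $(z_k)_{k\ge1}$ converges weakly to $0$, and $\langle z_j,z_k\rangle\le\langle z_j,z_{k+1}\rangle$ whenever $1\le k\le j$.*

*Proof.* The sequence is bounded, and its inner product with any polynomial tends to $0$. Since polynomials are dense, the first assertion follows. The second holds because $r\mapsto\sqrt r/(j+r+1)$ is increasing on $[0,j+1]$. $\square$

In this section we take $X=L^2[0,1]\times\mathbb R$. This space is isometrically isomorphic to $\ell_2$, so the example may equally be placed there. Set
$$M_1=32,\qquad M_{k+1}=M_k^5,\qquad f=(0,-1),\qquad H=L^2[0,1]\times\{0\},\qquad y_0=(z_1,1/M_2),$$
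and

$$(4.2)\qquad K=\big\{(x,t)\in X:\ x\ge0\text{ a.e.},\ \ t\ge0,\ \ (\forall k\ge1)\ \langle x,z_k\rangle-\langle x,z_{k+1}\rangle\le M_kt\big\}.$$

**Theorem 4.2.** *The point $y_0$ belongs to $K$, and the following hold:*

(i) *$\|f\|=1$;*

(ii) *$H=\{f\}^\perp$;*

(iii) *$K$ is a closed convex cone with $\sup\langle f,K\rangle=0$;*

(iv) *$H\cap K=\{0\}$;*

(v) *the points $y_n=(P_KP_H)^ny_0$ tend to $0$ weakly, but not in norm.*

*In fact, $\|y_n\|>\frac14$ for every $n\in\mathbb N$.*

*Proof.* Items (i)–(iii) are immediate from the definitions.

**Claim 1:** $H\cap K=\{0\}$.

If $(x,0)\in K$, then $(\langle x,z_k\rangle)_{k\ge1}$ is increasing, and it tends to $0$ by Lemma 4.1. Thus $\int_0^1s\,x(s)\,ds=\langle x,z_1\rangle\le0$. As $x\ge0$, this forces $x=0$.

**Claim 2:** $(\forall j\ge1)\ \ (z_j,1/M_{j+1})\in K$. In particular, $y_0\in K$.

For $k\le j$, the difference $\langle z_j,z_k\rangle-\langle z_j,z_{k+1}\rangle$ is at most $0$ by Lemma 4.1. For $k>j$, it is at most $1\le M_k/M_{j+1}$ by (4.1).

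Proposition 2.1 now applies. Hence $y_n$ tends weakly to $0$ and, since $\|y_0\|\le1$, we may write $y_n=(x_n,\alpha_n)$ with $0\le\alpha_n\le1/\sqrt{n+1}$.

**Claim 3:** For all $n\in\mathbb N$ and $k\ge1$,

$$(4.3)\qquad \langle x_{n+1},z_k\rangle\ge\langle x_n,z_k\rangle-\frac1{M_{k+1}},$$

$$(4.4)\qquad \langle x_n,z_{k+1}\rangle\ge\langle x_n,z_k\rangle-\frac{M_k}{\sqrt{n+1}}.$$

Apply (2.1) to $w=P_Hy_n=(x_n,0)$ and $v=(z_k,1/M_{k+1})$, which is in $K$ by Claim 2. The result is $\langle x_{n+1},z_k\rangle+\alpha_{n+1}/M_{k+1}\ge\langle x_n,z_k\rangle$, and (4.3) follows because $\alpha_{n+1}\le1$. Inequality (4.4) follows from $(x_n,\alpha_n)\in K$ and the bound on $\alpha_n$.

**Claim 4:** $(\forall n\in\mathbb N)\ \ \|y_n\|>\frac14$.

Put $n_0=0$ and $n_k=M_k^4$ for $k\ge1$. Using (4.4) once and then (4.3) at most $n_k$ times, we obtain, for $k\ge1$,
$$\langle x_{n_k},z_{k+1}\rangle\ \ge\ \langle x_{n_k},z_k\rangle-\frac{M_k}{\sqrt{n_k}}\ \ge\ \langle x_{n_{k-1}},z_k\rangle-\frac{n_k}{M_{k+1}}-\frac{M_k}{\sqrt{n_k}}\ =\ \langle x_{n_{k-1}},z_k\rangle-\frac2{M_k}.$$
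These inequalities telescope. Since $\langle x_0,z_1\rangle=\frac13$, $\|z_{k+1}\|\le1$, and $M_i\ge32^i$, we get
$$\|y_{n_k}\|\ \ge\ \langle x_{n_k},z_{k+1}\rangle\ \ge\ \frac13-\sum_{i\ge1}\frac2{32^i}\ =\ \frac13-\frac2{31}\ >\ \frac14 .$$
As $(\|y_n\|)_{n\in\mathbb N}$ is decreasing and $n_k\to+\infty$, the claim follows, and with it (v). $\square$

## 5. A PROXIMAL POINT ITERATION WITHOUT NORM CONVERGENCE

Properties (i)–(v) of Theorem 4.2 are exactly those that [2, Example 4.1] takes from Hundal. We now obtain [2, Theorem 5.1] for all data with these properties, and Theorem 4.2 shows that such data exist in $\ell_2$.

**Theorem 5.1.** *Suppose $f$, $H$, $K$, and $y_0\in K$ satisfy (i)–(v) of Theorem 4.2, and set $\alpha_n=|\langle f,y_n\rangle|$. Then the numbers $\alpha_n$ are strictly positive and decreasing, with*
$$\sum_{n\in\mathbb N}\alpha_n=+\infty\qquad\text{and}\qquad\sum_{n\in\mathbb N}\alpha_n^2<+\infty.$$
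*With these parameters and the starting point $y_0$, the sequence $(y_n)_{n\in\mathbb N}$ is produced both by the Support Point Algorithm with respect to $f$ and $K$ and by the Proximal Point Algorithm for $-\langle f,\cdot\rangle+\iota_K$. Consequently, there is a proximal point iteration in $\ell_2$, with parameters as above, that converges weakly but not in norm.*

*Proof.* By Proposition 2.1, the sequence $(\alpha_n)_{n\in\mathbb N}$ is decreasing and square summable, and $y_{n+1}=P_K(y_n+\alpha_nf)$.

**Claim 1:** $(\forall n\in\mathbb N)\ \alpha_n>0$.

If $\alpha_n=0$, then $y_n\in H\cap K=\{0\}$. All later iterates then vanish, contrary to (v).

**Claim 2:** $\sum_{n\in\mathbb N}\alpha_n=+\infty$.

We have $\|y_{n+1}-y_n\|=\|P_K(y_n+\alpha_nf)-P_Ky_n\|\le\alpha_n$. A finite sum would make $(y_n)_{n\in\mathbb N}$ a Cauchy sequence, again contrary to (v).

By Claim 1, the recursion is an instance of the Support Point Algorithm, and Proposition 3.1 identifies it with (1.1). The last assertion follows from Theorem 4.2. $\square$

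**Remark 5.2.** The cone (4.2) also yields an example with constant parameters; for an earlier one based on Hundal's cone, see [3]. Indeed, $K$ is the epigraph of a proper, convex, lower semicontinuous function $p:L^2[0,1]\to[0,+\infty]$ that vanishes only at $0$. The point $(x_{n+1},\alpha_{n+1})=P_K(x_n,0)$ minimizes $t^2+\|x-x_n\|^2$ subject to $t\ge p(x)$. Hence $(x_n)_{n\in\mathbb N}$ satisfies (1.1) with $\varphi=\frac12p^2$ and $\gamma_n\equiv1$. It tends weakly to $0$, while $\|x_n\|\ge\|y_{n+1}\|>\frac14$.
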